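# High dimensional alpha test with $L_q$-norms beyond $N=T^2$: the limits of combining $t$-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of zero pricing errors that combine the $t$-statistics of $N$ assets observed over $T$ periods. With non-Gaussian errors, the existing $L_q$-norm tests of this kind require $N=o(T^2)$. We determine what any function of the $t$-statistics can achieve when $N$ grows like a power of $T$. Against many weak alphas whose support is not too large, the best efficiency relative to the Gaussian benchmark is $1$ for $N\ll T^2$, an explicit constant for $T^2\ll N\ll T^4$, and $0$ for $N\gg T^4$. In the middle range, a linear combination of the $L_2$, $L_4$ and $L_6$ statistics is optimal, and without factors its efficiency is $\sqrt{10/19}$. We also obtain the power envelope between any two consecutive even powers of $T$, and the minimax separation rate at every sparsity level. One test attains all of these rates. Without sparsity, the Gaussian rate is attainable if and only if $N=O(T^2)$.

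## 1 Introduction

We consider the linear factor pricing model
$$
Y_{it}=\alpha_i+\beta_i^\top f_t+\sigma_i\eta_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
$$
where $Y_{it}$ is an excess return, $f_t$ contains $p$ observed factors, and $\eta_{it}$ has mean zero and variance one. The factors price all assets when $H_0:\alpha_1=\dots=\alpha_N=0$ holds.

The test of Gibbons, Ross and Shanken (1989) needs $N<T$. For larger panels, a standard approach is to compute one $t$-statistic per asset and combine them. Pesaran and Yamagata (2024) sum their squares, and Feng, Lan, Liu and Ma (2022) take the largest square. Zhao, Ma and Feng (2026) add sums of fourth and sixth powers. They follow work on $L_q$-norm mean tests by Xu et al. (2016), He et al. (2021) and Zhang, Wang and Shao (2025); see also Kock and Preinerstorfer (2023). Every rule that combines the individual $p$-values is also a function of the $t$-statistics.

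With Gaussian errors, each $t$-statistic has an exact Student null law. With other errors, the small approximation errors accumulate across assets. The sum-type results of Pesaran and Yamagata and of Zhao, Ma and Feng therefore assume $N=o(T^2)$. The bias that studentization causes in quadratic statistics is known, and it can be treated when the raw data are available (Park and Ayyala, 2013; Feng, Zou, Wang and Zhu, 2015). Fan, Hall and Yao (2007) and Delaigle, Hall and Jin (2011) study the accuracy of particular procedures based on the tails of many $t$-statistics. None of these papers bounds the power of an arbitrary combination rule under non-Gaussian errors.

Two questions remain. The first is whether $N=o(T^2)$ is a limitation of the existing tests or of the $t$-statistics themselves. The second is whether the intermediate norms are ever needed against weak alphas. In the local power theorem of Zhao, Ma and Feng, all standardized alphas tend to zero, and the $L_2$ test is then at least as powerful as the $L_4$ and $L_6$ tests.

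The goal of this article is to answer both questions. At order $1/T$, non-normality changes the law of $|t|$ only through the Hermite polynomials of degrees $2$, $4$ and $6$, as the classical Edgeworth expansion shows (Hall, 1987). Only two unknown quantities enter at that order: squared skewness and kurtosis. One combination of the three polynomials is therefore unaffected. At order $1/T^2$, the sixth cumulant affects this combination too.

We make three contributions.

1. We give a linear combination of the $L_2$, $L_4$ and $L_6$ statistics that is valid for $N=o(T^4)$. It allows cross-sectional dependence and unknown, asset-specific error laws.
2. We find the exact power envelope over all functions of the $t$-statistics. The new test attains it against weak alphas when $T^2\ll N\ll T^4$, and the exponent four cannot be improved.
3. We find the minimax separation rate of this class for every sparsity level and every polynomial growth rate of $N$. The adaptive test that attains it also uses the norms $L_{14},L_{20},\dots$.

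Several ideas come from earlier work. Projecting a score away from nuisance directions goes back to Neyman (1959). Carpentier and Verzelen (2019) use fourth moments to eliminate an unknown noise variance. Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and the tolerant testing results of Kania et al. (2025). Here the priors are placed on the cumulants of the error laws.

Section 2 presents the tests and the theorems. Section 3 evaluates the formulas in examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Linear Combinations of $L_q$-norm Statistics

Let $F=(f_1,\dots,f_T)^\top$, and let $M_F$ be the projection onto the orthogonal complement of its columns. Put
$$
w_T=\mathbf 1^\top M_F\mathbf 1,\qquad b=M_F\mathbf 1/\sqrt{w_T},\qquad v=T-p-1 .
$$
With the usual least squares estimators, the $t$-statistics and the standardized alphas are
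$$
t_i=\sqrt{w_T}\,\hat\alpha_i/\hat\sigma_i,\qquad \theta_i=\sqrt{w_T}\,\alpha_i/\sigma_i .
$$
Set $t_i=0$ if $\hat\sigma_i=0$. Let $H_q$ be the monic Hermite polynomials, so that $EH_q(\theta+\Gamma)=\theta^q$ for $\Gamma\sim N(0,1)$. The factors enter our results through
$$
D_r=\frac1T\sum_{t=1}^TH_r(\sqrt T\,b_t).
$$

**Assumption 2.1 (Factor design).** The number $p\ge0$ is fixed, and $F$ is nonrandom. The matrix $(\mathbf 1,F)$ has full column rank, and its leverages $h_t$ satisfy $T^{-1}\sum_t(Th_t)^r=O(1)$ for every $r\ge1$. The numbers $D_1,D_3,D_4,D_6$ converge to nonzero limits.

**Assumption 2.2 (Independent component model).** We have $\eta_t=Az_t$, where the $N\times N$ matrix $A=(a_{ij})$ has rows of unit length and $\|A\|_{\rm op}\le K$. The $z_{jt}$ are independent, with mean zero, variance one and $E\exp(z_{jt}^2/K^2)\le2$. Their laws may depend on $j$, $N$ and $T$, but not on $t$. The constant $K\ge2$ is fixed.

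**Assumption 2.3 (High-dimensional growth).** $N\to\infty$, and $N\le T^{2J}$ for some fixed integer $J\ge2$.

We write $R=(r_{ij})=AA^\top$. Let $\mathcal P$ be the class of error distributions in Assumption 2.2, and let $\mathcal P_0$ be its subclass with $A=I_N$.

**Remark 2.1.** Random factors that are independent of the errors are handled by conditioning. Without factors, $D_r=H_r(1)$, so $(D_1,D_3,D_4,D_6)=(1,-2,-2,16)$. Section 3 verifies Assumption 2.1 for Gaussian factors. The errors may be skewed or discrete.

For an even polynomial $g=\sum_{q\ge2}g_qH_q$, let $\mu_v(g)$ be its mean under the Student law with $v$ degrees of freedom. Define
$$
W_N(g)=\frac1{\sqrt N}\sum_{i=1}^N\{g(t_i)-\mu_v(g)\},\qquad
B_N(g)=\frac1N\sum_qg_q^2\,q!\sum_{i,j}r_{ij}^q .
$$
The polynomial of main interest is
$$
H_*=H_2-\omega H_6,\qquad \omega=\frac{D_1^2}{5D_3^2}.
$$
Denote the limit of $\omega$ by $\bar\omega$. In terms of the statistics $Q_{q,N}=N^{-1/2}\sum_i\{t_i^q-\mu_v(x^q)\}$ of Zhao, Ma and Feng,
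$$
W_N(H_*)=(1-45\omega)Q_{2,N}+15\omega\,Q_{4,N}-\omega\,Q_{6,N}.
$$

More generally, define the following nested spaces of even polynomials:
$$
\mathcal G_0={\rm span}\{H_2,H_4,\dots\},\qquad
\mathcal G_1={\rm span}\{H_*,H_8,H_{10},\dots\},
$$
$$
\mathcal G_j={\rm span}\{H_{6j+2},H_{6j+4},\dots\},\quad j\ge2 .
$$

Call a sequence of vectors $\theta$ a *local alternative with profile* $(\tau_q)$ if
$$
\|\theta\|_\infty=O(1),\qquad \frac{\|\theta\|_q^q}{\sqrt N}\to\tau_q<\infty\ \ (q=2,4,\dots),\qquad \|\theta\|_1=o(\sqrt{NT}). \tag{1}
$$
The last condition follows from the second whenever $\theta$ has $o(T\sqrt N)$ nonzero entries. In particular, it is automatic when $N=o(T^2)$. The null hypothesis is the case $\theta=0$.

**Theorem 2.1.** *Suppose Assumptions 2.1–2.3 hold and $N=o(T^{2j+2})$ for some $j\ge0$. Let $g$ be a fixed nonzero linear combination of the displayed generators of $\mathcal G_j$. Under any local alternative,*
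$$
\frac{W_N(g)-\sum_qg_q\tau_q}{\sqrt{B_N(g)}}\ \xrightarrow{d}\ N(0,1).
$$
*The same holds if $R$ is replaced in $B_N(g)$ by an estimator $\tilde R$ with entries in $[-1,1]$ and $\|\tilde R-R\|_F^2=o_p(N)$.*

Thresholding is the usual way to obtain such an estimator when $R$ is sparse (Bickel and Levina, 2008). By the case $j=1$, the test that rejects when
$$
W_N(H_*)>z_{1-\xi}\sqrt{B_N(H_*)} \tag{2}
$$
has asymptotic level $\xi$ for $N=o(T^4)$. It estimates neither skewness nor kurtosis.

### 2.2 Power Envelope

A *combination test* is any measurable function $\psi(t_1,\dots,t_N)\in[0,1]$. It may depend on $N$, $T$, $F$ and the constants in the assumptions. Call it *valid* if $\limsup\sup_{\mathcal P_0}E_{H_0}\psi\le\xi$. Our power bounds require validity only for independent assets, so they also apply to tests that know $R$.

We first consider *weak alternatives*, meaning local alternatives with $\|\theta\|_\infty\to0$. Their profile is $(\tau_2,0,0,\dots)$.

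**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.3 hold, and let*
$$
e=\begin{cases}1,&N/T^2\to0,\\[2pt] (1+360\,\bar\omega^2)^{-1/2},&N/T^2\to\infty,\ N/T^4\to0,\\[2pt] 0,&N/T^4\to\infty .\end{cases}
$$
*For every $\tau_2>0$ and every valid combination test, there is a weak alternative with independent Gaussian errors along which*
$$
\limsup E\psi\le\Phi\big(e\,\tau_2/\sqrt2-z_{1-\xi}\big).
$$
*If $\psi$ depends only on $|t_1|,\dots,|t_N|$, it suffices that $\psi$ be valid when all $\eta_{it}$ are i.i.d.*

*The bound is attained, for every weak alternative and all errors in $\mathcal P_0$, by the $L_2$ test in the first case and by (2) in the second.*

The loss of power thus occurs even when the true errors are Gaussian. It is the cost of controlling size under other error laws. The laws used in the proof converge to the normal law.

For a general profile, define the *power envelope* as the supremum, over valid combination tests, of $\inf\liminf E\psi$. The infimum is over local alternatives with that profile and errors in $\mathcal P_0$.

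**Theorem 2.3.** *Suppose Assumptions 2.1 and 2.3 hold, and $T^{2j}\ll N\ll T^{2j+2}$ for an integer $j\ge0$. For the profile of any local alternative, the power envelope is $\Phi(\sqrt{I_j}-z_{1-\xi})$, where the sums below are over even $q$ and*
$$
I_0=\sum_{q\ge2}\frac{\tau_q^2}{q!},\qquad
I_1=\frac{(\tau_2-\bar\omega\tau_6)^2}{2+720\,\bar\omega^2}+\sum_{q\ge8}\frac{\tau_q^2}{q!},\qquad
I_j=\sum_{q>6j}\frac{\tau_q^2}{q!}\quad(j\ge2).
$$
*Tests based on $W_N(g)$ with $g\in\mathcal G_j$ come arbitrarily close to the envelope.*

Two Hermite directions are lost when $N$ passes $T^2$. Four more are lost at $T^4$, and three more at each later even power.

### 2.3 Adaptive Test and Minimax Rates

We now drop (1). Let $\Theta(k,\rho)=\{\theta:\|\theta\|_0\le k,\ \|\theta\|_2\ge\rho\}$. In the Gaussian sequence model, the squared minimax separation is of order $k\log(1+N/k^2)$ for $k\le\sqrt N$, and of order $\sqrt N$ otherwise (Baraud, 2002; Collier, Comminges and Tsybakov, 2017). For $t$-statistics, define
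$$
\rho_{k,*}^2=\sqrt N+\frac N{T^2}+\frac kT,\qquad
\rho_{k,j}^2=k\Big(\frac{\sqrt N+NT^{-j-1}}k\Big)^{1/(3j+1)},
$$
$$
\rho_k^2=\begin{cases}k\log(1+N/k^2),&k\le\sqrt N,\\ \min\{\rho_{k,*}^2,\rho_{k,2}^2,\dots,\rho_{k,J}^2\},&k>\sqrt N.\end{cases}
$$

For a small $a>0$, let $g_\infty=\sum_{m>3J}a^mH_{2m}/m!$. This function equals $(1+2a)^{-1/2}e^{ax^2/(1+2a)}$ minus a polynomial. The adaptive test rejects if at least one of the following holds:

- $\max_i|t_i|>C_1\sqrt{\log N}$;
- $W_N(H_*)>C_0(1+\sqrt N\,T^{-2})$;
- $W_N(H_{6j+2})>C_0(1+\sqrt N\,T^{-j-1})$ for some $2\le j\le J$;
- $N^{-1/2}\sum_ig_\infty(t_i)>C_0$.

The *risk* of a test is its largest type I error plus its largest type II error.

**Theorem 2.4.** *Suppose Assumptions 2.1 and 2.3 hold, and fix $\gamma\in(0,1)$. There are positive constants $a,C_0,C_1,C,c$ such that, for all large $N$ and all $1\le k\le N$:*

*(i) the adaptive test has risk at most $\gamma$ against $\Theta(k,C\rho_k)$, with errors in $\mathcal P$;*

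*(ii) every combination test has risk at least $1-\gamma$ against $\Theta(k,c\rho_k)$, with errors in $\mathcal P_0$.*

For $k=N$ we have $\rho_N^2\asymp\sqrt N+N/T$. Against unrestricted alternatives, combination tests therefore attain the Gaussian rate if and only if $N=O(T^2)$.

For $N\le T^4$ and $k>\sqrt N$ we have $\rho_k^2\asymp\sqrt N+k/T$. The Gaussian rate then survives exactly when $k=O(T\sqrt N)$, so the last condition in (1) cannot be dropped. The term $k/T$ arises because skewness can hide an alpha. If $\alpha_i/\sigma_i$ equals $2/T$ times the skewness of asset $i$, the leading effects on $EH_*(t_i)$ cancel.

## 3 Examples

The numbers in this section come from the limit formulas. They are not simulations.

**No factors.** Here $\omega=1/20$. For independent assets, the standardized statistic in (2) is
$$
\frac{15Q_{4,N}-25Q_{2,N}-Q_{6,N}}{\sqrt{1520}},
$$
and its efficiency is $e=\sqrt{10/19}\approx0.725$.

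Suppose every asset has skewness $\pm1$ and $N=T^2$. Lemma 5.2 and the proof of Theorem 2.1 give $Q_{2,N}/\sqrt2\to N(\sqrt2,1)$ under $H_0$. The nominal $5\%$ $L_2$ test then has limiting size $41\%$, while (2) has limiting size $5\%$.

**Gaussian factors.** Let $f_t$ be stationary, ergodic and Gaussian, with nonsingular covariance and maximal Sharpe ratio $s$. Almost surely, the leverage condition holds and the empirical moments of $\sqrt T\,b_t$ converge to those of $(1-s\Gamma)/\sqrt{1+s^2}$. Mehler's formula gives $D_r\to(1+s^2)^{-r/2}H_r(1)$. Thus Assumption 2.1 holds, and for $T^2\ll N\ll T^4$,
$$
\bar\omega=\frac{(1+s^2)^2}{20},\qquad e=\Big\{1+\frac9{10}(1+s^2)^4\Big\}^{-1/2}.
$$

**A higher norm.** For $N=T^6$ and $k=T^{7/2}$, the rate is $\rho_k^2\asymp T^{24/7}$. It is attained by the $H_{14}$ component, whereas $\rho_{k,*}^2\asymp T^4$.

## 4 Conclusion

We have determined the local power envelope and the sparse minimax rates of tests that combine $t$-statistics. The condition $N=O(T^2)$ is necessary for the Gaussian rate against unrestricted alternatives. Against weak alternatives with smaller support, the $L_4$ and $L_6$ statistics extend the range to $N=o(T^4)$, at the smallest possible loss of power.

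The lower bounds concern the $t$-statistics and not the raw returns. With raw returns, one can divide $w_T\hat\alpha_i^2-\hat\sigma_i^2$ by a variance estimate from held-out periods. Conditionally on that estimate, the ratio is exactly centered under $H_0$.

The lower bounds in Theorems 2.3 and 2.4 use error laws that differ across assets. The thresholds in Theorem 2.4 depend on the constants in the assumptions. We leave open the exact envelope when $N\asymp T^{2j}$, the case of heavy tails, and the finite-sample accuracy of (2).

## 5 Appendix

Throughout, $\varepsilon=T^{-1/2}$ and $T$ is large. The standard normal density is $\varphi$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\varphi)$, so $\|H_q\|^2=q!$. Constants are uniform over $\mathcal P$.

### 5.1 Useful Lemmas

Fix one asset and drop its index. Its errors $\eta_t$ are i.i.d. and sub-Gaussian, with cumulants $\kappa_r$.

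Let $o_t\in\mathbb R^{p+1}$ be the rows of a matrix whose columns form an orthonormal basis for the range of $(\mathbf 1,F)$, with first column $b$. Then $|o_t|^2=h_t$. Put
$$
U=\sum_to_t\eta_t,\quad Z=U_1,\quad V=\varepsilon^2\sum_t\eta_t^2,\quad
S=\frac{\hat\sigma^2}{\sigma^2}=\frac{V-\varepsilon^2|U|^2}{1-(p+1)\varepsilon^2}.
$$
The $t$-statistic is $(\theta+Z)S^{-1/2}$.

Choose a smooth $\chi:\mathbb R\to[1/2,2]$ with bounded derivatives and $\chi(x)=x^{-1/2}$ on $[1/2,2]$. Set $\tilde t=(\theta+Z)\chi(S)$. Bernstein's inequality for $V$ and the sub-Gaussian tail of $U$ give $P(S\notin[1/2,2])\le Ce^{-T/C}$. Hence $\tilde t_i=t_i$ for all $i$ with probability tending to one.

For a monomial $\kappa^\mu=\prod_{r\ge3}\kappa_r^{\mu_r}$, define its order and degree by
$$
{\rm ord}\,\mu=\sum_r(r-2)\mu_r,\qquad \deg\mu=\sum_rr\mu_r .
$$
Let $\|g\|_{n,a}=\max_{d\le n}\sup_x|g^{(d)}(x)|e^{-ax^2}$. With $\bar b_n=T^{-1}\sum_t(\sqrt T\,b_t)^n$, define
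$$
\lambda_r=\sum_{0\le s\le r/2}\frac{\bar b_{r-2s}}{(r-2s)!\,s!}\,\partial_Z^{r-2s}\partial_V^s .
$$

**Lemma 5.1 (Expansion for smooth functions).** *There is $a_0>0$ with the following property. For each $M$ there are $n$ and $C$ such that, for $0\le a\le a_0$ and smooth $g$, with $G(\theta)=Eg(\theta+\Gamma)$,*
$$
\Big|Eg(\tilde t)-G(\theta)-\sum_{l=1}^{M-1}\varepsilon^l\sum_{d=1}^{3l}A_{l,d}(\theta)G^{(d)}(\theta)\Big|
\le C\varepsilon^M\|g\|_{n,a}(1+|\theta|)^Ce^{8a\theta^2}. \tag{3}
$$
*The $A_{l,d}$ are polynomials in $\theta,\kappa_3,\dots,\kappa_{l+2}$, with bounded coefficients that depend only on the design. Moreover:*

*(a) each monomial $\theta^m\kappa^\mu$ in $A_{l,d}$ has ${\rm ord}\,\mu\le l$ and ${\rm ord}\,\mu\equiv m+d\equiv l\pmod2$;*

*(b) if ${\rm ord}\,\mu=l$, the coefficient of $\varepsilon^l\kappa^\mu$ in the expansion is*
$$
E\Big[\prod_r\frac{\lambda_r^{\mu_r}}{\mu_r!}\ g\Big(\frac{\theta+Z}{\sqrt V}\Big)\Big]_{V=1},\qquad Z\sim N(0,1).
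$$

*Proof.* We use the replacement method of Bergström (1951). Write $g(\tilde t)=f(U,V)$ and $x_t=\sqrt T\,o_t$.

Let $\mathcal A_t$ average a function over the shift $(\varepsilon x_t\eta_t,\varepsilon^2\eta_t^2)$. Let $\mathcal B_t$ average it over the shift $(\varepsilon x_t\Gamma_t,\varepsilon^2)$, with $\Gamma_t$ standard normal. These operators commute. At the origin, $\prod_t\mathcal A_tf$ equals $Eg(\tilde t)$, and $\prod_t\mathcal B_tf$ is the mean of $f$ under $U\sim N(0,I_{p+1})$, $V=1$. As formal series in $\varepsilon$,
$$
\mathcal A_t=\mathcal B_t\exp\Big(\sum_{r\ge3}\varepsilon^r\Lambda_{r,t}\Big),\qquad
\Lambda_{r,t}=\sum_{s\le r/2}\frac{k_{r-2s,s}}{(r-2s)!\,s!}(x_t\cdot\partial_U)^{r-2s}\partial_V^s .
$$
Here $k_{m,s}$ is the joint cumulant of $m$ copies of $\eta_t$ and $s$ copies of $\eta_t^2$.

By Taylor's theorem, truncating the exponential after $\varepsilon^m$ leaves an error of order $\varepsilon^{m+1}(1+|x_t|)^C$. In particular, $\mathcal A_t-\mathcal B_t$ has order $\varepsilon^3(1+|x_t|)^C$.

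In these remainders, derivatives of $f$ are evaluated at random points whose $U$-component is uniformly sub-Gaussian. The derivatives are bounded by
$$
C\|g\|_{n,a}(1+|\theta|+|U|)^Ce^{8a\theta^2+8aZ^2}.
$$
For small $a_0$, their expectations therefore contribute only the factor displayed on the right of (3).

Telescoping $M$ times gives
$$
\prod_t\mathcal A_t=\sum_{|I|<M}\prod_{t\in I}(\mathcal A_t-\mathcal B_t)\prod_{t\notin I}\mathcal B_t+\sum_{|I|=M}\prod_{t\in I}(\mathcal A_t-\mathcal B_t)\prod_{t\notin I}\mathcal C_{t,I},
$$
where each $\mathcal C_{t,I}$ is $\mathcal A_t$ or $\mathcal B_t$. By Assumption 2.1, the last sum is $O\{(T\varepsilon^3)^M\}=O(\varepsilon^M)$.

In the first sum, insert the truncation after $\varepsilon^{M+1}$, and use $\sum_I\prod_{t\in I}(e^{X_t}-1)=e^{\sum_tX_t}$. Up to $O(\varepsilon^M)$, the result is the Gaussian mean, at $V=1$, of the terms of order below $M$ in
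$$
\exp\Big(\sum_{r\ge3}\varepsilon^{r-2}\Lambda_r\Big)f,\qquad \Lambda_r=\frac1T\sum_t\Lambda_{r,t}.
$$
Finally, expand $f$ in powers of $\varepsilon^2$. Near $V=1$, its leading term is $g\{(\theta+Z)/\sqrt V\}$.

Define the height of a term $\theta^mU^\beta g^{(d)}$ as $|\beta|+d$. A $U$-derivative raises the height by at most one, and a $V$-derivative by at most two. Thus $\Lambda_r$ raises it by at most $r\le3(r-2)$. Each factor $\varepsilon^2$ in the expansion of $f$ raises it by at most four. Gaussian integration by parts turns a term of height $h$ into a combination of terms $\theta^mG^{(d)}(\theta)$ with $d\le h$. For $l\ge1$, $g$ is differentiated at least once. This proves (3).

By the formula for cumulants of products, $k_{r-2s,s}$ equals $\kappa_r$ plus products of at least two cumulants whose indices sum to $r$. Such products have order at most $r-4$, with the parity of $r$. This gives the claims about ${\rm ord}\,\mu$.

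It also shows that monomials of full order $l$ come only from the terms $\kappa_r$ acting on the leading term of $f$, which is (b). The parity of $m+d$ follows by replacing $(\theta,U,g)$ with $(-\theta,-U,g(-\cdot))$, which multiplies $\Lambda_r$ by $(-1)^r$. ∎

Unless stated otherwise, take $M=4J+2$, so that $\varepsilon^M=o(1/N)$. The expansion in (3) is the integral of $g$ against the signed density
$$
\tilde p_\theta(x)=\varphi(x-\theta)\Big\{1+\sum_{l,d}\varepsilon^lA_{l,d}(\theta)H_d(x-\theta)\Big\}
=\varphi(x)\sum_{l<M}\sum_{m\ge0}\varepsilon^l\theta^mP_{l,m}(x). \tag{4}
$$
When ${\rm ord}\,\mu=l$, let $P[\kappa^\mu]$ be the coefficient of $\kappa^\mu$ in $P_{l,0}$.

**Lemma 5.2 (The Edgeworth polynomials).**

*(a) $P_{0,m}=H_m/m!$. Each $P_{l,m}$ has degree at most $3l+m$ and the parity of $l+m$. It is orthogonal to constants unless $l=m=0$. For each fixed $r>0$, $\sum_mr^m\|P_{l,m}\|$ is bounded.*

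*(b) $P[\kappa^\mu]$ has degree at most $\deg\mu$, and its coefficient of $H_{\deg\mu}$ is $\prod_r(D_r/r!)^{\mu_r}/\mu_r!$.*

*(c) For some bounded numbers $u$ and $u'$,*
$$
P[\kappa_3^2]=D_1^2H_2+uH_4+\frac{D_3^2}{72}H_6,\qquad P[\kappa_4]=\frac{D_4}{24}H_4,\qquad P[\kappa_6]=u'H_4+\frac{D_6}{720}H_6 .
$$
*The first two are orthogonal to $H_*$. Also, $\langle P_{1,1},H_*\rangle=-2D_1\kappa_3$.*

*(d) If $g$ is as in Theorem 2.1 and $\theta=0$, then $Eg(\tilde t)-\mu_v(g)=O(T^{-j-1})$.*

*Proof.* Part (a) follows from Lemma 5.1(a) and the identity $\varphi(x-\theta)H_d(x-\theta)=\varphi(x)\sum_m\theta^mH_{m+d}(x)/m!$.

For (b), retain only the terms of greatest height:
$$
E\big[\partial_Z^m\partial_V^sg(Z/\sqrt V)\big]_{V=1}=(-\tfrac12)^sG^{(m+2s)}(0)+\text{lower derivatives of }G\text{ at }0 .
$$
The explicit formula for $H_r$ gives
$$
\sum_s\frac{(-1/2)^s\,\bar b_{r-2s}}{(r-2s)!\,s!}=\frac{D_r}{r!}.
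$$
Now apply Lemma 5.1(b).

For (c), it remains to find the $H_2$ components. Note that $\bar b_0=\bar b_2=1$ and $\bar b_1=D_1$. Apply the operators to $Z^2/V$ and take the Gaussian mean at $V=1$:

- $\lambda_3^2/2$ gives $2D_1^2$, from the term $D_1^2\partial_Z^2\partial_V^2/2$;
- $\lambda_4$ gives $-1+1=0$, from $\partial_Z^2\partial_V/2+\partial_V^2/2$;
- $\lambda_6$ gives $1-1=0$, from $\partial_Z^2\partial_V^2/4+\partial_V^3/6$.

Hence $\langle P[\kappa_3^2],H_*\rangle=2D_1^2-10\omega D_3^2=0$. Applying $\lambda_3$ to $(\theta+Z)^2/V$ gives mean $-2D_1\theta$. Since $P_{1,1}$ has degree at most four, the last claim of (c) follows.

For (d), use (3) with $M=2j+2$. By (a), (c) and Lemma 5.1(a), $\langle P_{l,0},g\rangle$ does not depend on the cumulants for $l<2j+2$. Subtract the same expansion for Gaussian errors. In that case $Eg(\tilde t)-\mu_v(g)$ is exponentially small, by the Cauchy–Schwarz inequality. ∎

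**Lemma 5.3 (A variance bound).** *Let $\zeta_{jt}$ be independent centered vectors of fixed dimension with bounded eighth moments, and put $\eta_{it}=\sum_ja_{ij}\zeta_{jt}$. Let $F_i$ be a smooth function of $(\eta_{it})_t$. Suppose its first and second derivatives in $\eta_{it}$ have $L^4$ norm at most $m_{it}$, even after any one $\zeta_{jt}$ is multiplied by a number in $[0,1]$. Then*
$$
{\rm Var}\sum_iF_i\le C\sum_{i,t}m_{it}^2 .
$$

*Proof.* Put $f=\sum_iF_i$. For fixed $(j,t)$, let $f^u$ denote its value when $\zeta=\zeta_{jt}$ is replaced by $u\zeta$. The Efron–Stein inequality gives ${\rm Var}f\le\sum_{j,t}E(f-f^0)^2$.

Expand around $u=0$, where the gradient is independent of $\zeta$. Then compare that gradient with its value at $u=1$. This gives
$$
E(f-f^0)^2\le CE|\nabla_{jt}f|^2+C\int_0^1E\big\{(|\zeta|^2+|\zeta|^4)\,|(\nabla_{jt}^2f)^u|^2\big\}\,du .
$$
We have $\sum_j|\nabla_{jt}f|^2\le K^2\sum_i|\nabla_tF_i|^2$ and $|\nabla_{jt}^2f|^2\le K^2\sum_ia_{ij}^2|\nabla_t^2F_i|^2$. The claim follows from the Cauchy–Schwarz inequality and $\sum_ja_{ij}^2=1$. ∎

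We now construct the error laws for the lower bounds. For $\kappa=(\kappa_3,\kappa_4,\kappa_6)$, let $m_r(\kappa)$ be the moments determined by these cumulants, with variance one and all other cumulants zero. Choose $\psi_r\in C_c^\infty(-1,1)$, of the parity of $r$, with $\int x^s\psi_r=1\{s=r\}$ for $0\le s\le M+1$. Put
$$
\nu_\kappa=\varphi+\sum_{r=3}^{M+1}\{m_r(\kappa)-m_r(0)\}\psi_r .
$$

On a small fixed cube $\mathcal K$ centered at zero, $\varphi/2\le\nu_\kappa\le2\varphi$. Thus $\nu_\kappa$ is a density that satisfies Assumption 2.2 and has the prescribed cumulants through order $M+1$. Changing the sign of $\kappa_3$ reflects it. Let $p_{\theta,\kappa}$ be the resulting density of the $t$-statistic, and let $\tilde p_{\theta,\kappa}$ be (4).

**Lemma 5.4 (Expansion in total variation).** *Uniformly over $\kappa\in\mathcal K$ and bounded $\theta$, $\int|p_{\theta,\kappa}-\tilde p_{\theta,\kappa}|\le C\varepsilon^M$.*

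*Proof.* Let $\nu=\prod_t\nu_\kappa(\eta_t)$. Moving the error vector along $b$ shifts $Z$ and leaves $S$ unchanged. Integration by parts therefore gives
$$
Eg^{(n)}(\tilde t)=E\{\chi(S)^{-n}g(\tilde t)\,(-\partial_b)^n\nu/\nu\}.
$$

Expand $\partial_b^n\nu/\nu$ by the product rule. Terms that differentiate different sets $I$ of coordinates are orthogonal, since $\int\nu_\kappa^{(s)}=0$ for $s\ge1$. The terms for one set $I$ have total norm at most $C\prod_{t\in I}|b_t|$, and $\sum_I\prod_{t\in I}b_t^2\le\exp(1)$. Hence $|Eg^{(n)}(\tilde t)|\le C_n\|g\|_\infty$.

Take $n$ from Lemma 5.1 at order $2M$. Let $g$ be smooth and compactly supported, with $|g|\le1$. Convolve it with a smooth, compactly supported kernel of bandwidth $h$, with integral one and vanishing moments of orders $1,\dots,n-1$.

By the bound just proved, this changes $Eg(\tilde t)$ by $O(h^n)$. The same holds for integrals against (4). For the smoothed function, the error in (3) at order $2M$ is $O(\varepsilon^{2M}h^{-n})$. Choose $h^n=\varepsilon^M$, discard the terms with $l\ge M$, and replace $\tilde t$ by the $t$-statistic. ∎

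**Lemma 5.5 (Comparison of mixtures).** *Let $p_0$ and $p_1$ be mixtures of the $p_{\theta,\kappa}$, with $\theta=0$ in $p_0$ and $\theta$ bounded in $p_1$. Let $\tilde p_0,\tilde p_1$ be the corresponding mixtures of (4), and put $\Delta=\sqrt N(\tilde p_1-\tilde p_0)/\varphi$.*

*(a) ${\rm TV}(p_0^{\otimes N},p_1^{\otimes N})\le2\|\Delta\|+o(1)$.*

*(b) Suppose $\Delta\to s$ in $L^2(\varphi)$. Then a test of asymptotic level $\xi$ under $p_0^{\otimes N}$ has limiting power at most $\Phi(\|s\|-z_{1-\xi})$ under $p_1^{\otimes N}$.*

*Proof.* On $\{|x|\le\log T\}$, both approximations are positive and $\tilde p_0/\varphi\to1$ uniformly. Their absolute mass outside this set is $o(1/N)$. By Lemma 5.4 and the inequality $|\sqrt x-\sqrt y|^2\le|x-y|$,
$$
\sqrt N(\sqrt{p_1}-\sqrt{p_0})=\frac{\Delta\,\varphi\,1\{|x|\le\log T\}}{\sqrt{\tilde p_1}+\sqrt{\tilde p_0}}+o(1)\quad\text{in }L^2(dx).
$$
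Subadditivity of squared Hellinger distance gives (a).

In (b), $\tilde p_1/\varphi\to1$ in $\varphi$-measure. The display therefore converges to $s\sqrt\varphi/2$ in $L^2(dx)$, while $\sqrt{p_0}\to\sqrt\varphi$. This gives the Lindeberg condition for $\sqrt{p_1/p_0}-1$. By Le Cam's second lemma, the log likelihood ratio converges under $p_0^{\otimes N}$ to $N(-\|s\|^2/2,\|s\|^2)$. The Neyman–Pearson lemma and Le Cam's third lemma complete the proof. ∎

The next lemma describes how far non-normality can move the null law. Let $\mathcal Q=\{*,4,6,\dots,6J\}$. Assign the levels $\ell(*)=2$ and $\ell(q)=\lceil q/6\rceil$. Let $\Pi_>$ be the projection onto Hermite degrees above $6J$.

For a probability measure $\pi$ on $\mathcal K$, write $p_\pi=\int p_{0,\kappa}\,d\pi$, and define $\tilde p_\pi$ likewise. Let $\pi_0$ be uniform on $\mathcal K$.

**Lemma 5.6 (Matching Hermite coefficients under the null).** *There is $c_0>0$ with the following property. If $|y_q|\le c_0T^{-\ell(q)}$ for all $q\in\mathcal Q$, there is a probability measure $\pi_y$ on $\mathcal K$ such that $w_y=(\tilde p_{\pi_y}-\tilde p_{\pi_0})/\varphi$ is even, is orthogonal to constants, and satisfies*
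$$
\langle w_y,H_q\rangle=y_q\quad(q\in\mathcal Q),\qquad \|\Pi_>w_y\|\le CT^{-J-1}.
$$

*Proof.* Assign a monomial to each index as follows.

| Index | $*$ | $6j-4\ (j\ge2)$ | $6j-2\ (j\ge1)$ | $6j\ (j\ge1)$ |
|---|---|---|---|---|
| Monomial | $\kappa_6$ | $\kappa_3^{2j-4}\kappa_4^2$ | $\kappa_3^{2j-2}\kappa_4$ | $\kappa_3^{2j}$ |

The monomial of index $q$ has order $2\ell(q)$. It has degree $q$ when $q\ne*$.

Monomials are linearly independent in $L^2(\pi_0)$. So there is a polynomial $\phi_q(\kappa)$ whose inner product is one with the monomial of index $q$, and zero with every other monomial of order below $M$, including the constant. For small $x$,
$$
d\pi=\Big(1+\sum_qx_q\phi_q\Big)d\pi_0
$$
is a probability measure. It satisfies $(\tilde p_\pi-\tilde p_{\pi_0})/\varphi=\sum_qx_qw^{(q)}$, where $w^{(q)}$ is the coefficient of the monomial of index $q$ in $\sum_l\varepsilon^lP_{l,0}$.

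Only even $l\ge2\ell(q)$ contribute to $w^{(q)}$. Hence $w^{(q)}$ is even and orthogonal to constants, and $\|\Pi_>w^{(q)}\|\le CT^{-J-1}$.

It remains to show that the matrix $\mathsf M_{q,q'}=T^{\ell(q)}\langle w^{(q')},H_q\rangle$ has a bounded inverse.

- All entries are bounded, because $\langle P_{l,0},H_q\rangle$ does not depend on the cumulants when $l<2\ell(q)$.
- The entries with $\ell(q')>\ell(q)$ are $O(1/T)$.
- When $\ell(q')=\ell(q)$, the entry is $\langle P[\kappa^\mu],H_q\rangle+O(1/T)$, where $\kappa^\mu$ is the monomial of index $q'$.

Order the indices as $4,6,*,8,10,\dots$. By Lemma 5.2(b), the block of each level is triangular up to $O(1/T)$. Its diagonal entries are fixed nonzero multiples of products of powers of $D_3$ and $D_4$, except for the entry $-\omega D_6$ at $*$. All of these are bounded away from zero.

Thus $\mathsf M$ is within $O(1/T)$ of a block triangular matrix with bounded inverse. Take $x=\mathsf M^{-1}(T^{\ell(q)}y_q)_q$. ∎

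### 5.2 Proof of Theorem 2.1

We may replace $t_i$ by $\tilde t_i$. For bounded $\theta_i$, (3) and Lemma 5.2(d) give
$$
Eg(\tilde t_i)-\mu_v(g)=\sum_qg_q\theta_i^q+O(\varepsilon|\theta_i|)+O(T^{-j-1}).
$$
By (1), the normalized sum of these means is $\sum_qg_q\tau_q+o(1)$. It remains to prove normality after centering at the mean.

*Removing the studentization and the shift.* Apply Lemma 5.3 to $F_i=g(\tilde t_i)-g(Z_i)$. We have $\partial Z_i/\partial\eta_{it}=b_t$. The first two derivatives of $S_i$ in $\eta_{it}$ are $O(\varepsilon^2)$ in every $L^r$, and $S_i-1=O(\varepsilon)$ in every $L^r$. These bounds persist when one innovation is shrunk. We may therefore take $m_{it}=C\{|b_t|(\varepsilon+|\theta_i|)+\varepsilon^2\}$, which gives
$$
{\rm Var}\sum_iF_i\le C(N/T+\|\theta\|_2^2)=o(N).
$$

*Passing to Gaussian variables.* We have $Z_i=\sum_ja_{ij}s_j$, where the $s_j=\sum_tb_tz_{jt}$ are independent and uniformly sub-Gaussian. They are asymptotically normal uniformly in $j$, since $\sum_t|b_t|^3=O(\varepsilon)$.

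Fix a large $r$. Couple the $s_j$, independently over $j$, to standard normals $\Gamma_j$ with $\max_j\|s_j-\Gamma_j\|_{L^r}\le\delta$, where $0<\delta\to0$. Apply Lemma 5.3 with one period, $\zeta_j=(\Gamma_j,(s_j-\Gamma_j)/\delta)$ and $F_i(x,y)=g(x+\delta y)-g(x)$. Rosenthal's inequality gives $m_i=O(\delta)$. So $\sum_ig(Z_i)$ differs from $f=\sum_ig\{(A\Gamma)_i\}$ by a term of variance $o(N)$.

*The Gaussian limit.* Hermite orthogonality gives ${\rm Var}f=NB_N(g)\asymp N$. By Theorem 2.2 of Chatterjee (2009), the total variation distance between standardized $f$ and $N(0,1)$ is at most
$$
2\sqrt5\,(E|\nabla f|^4)^{1/4}(E\|\nabla^2f\|_{\rm op}^4)^{1/4}/{\rm Var}f .
$$
The two moment factors are $O(\sqrt N)$ and $O\{(\log N)^C\}$. The distance therefore tends to zero.

For the last claim, $|\tilde r^q-r^q|\le q|\tilde r-r|(|\tilde r|+|r|)$ and $\|R\|_F^2=O(N)$. By the Cauchy–Schwarz inequality, using $\tilde R$ changes $B_N(g)$ by $o_p(1)$. ∎

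### 5.3 Proof of Theorem 2.2

Attainment follows from Theorem 2.1, since $\|H_2\|^2=2$ and $\|H_*\|^2=2+720\omega^2$.

For the bound, we use the following prior, which also serves in the next proof. Given a local alternative $\theta^0$, draw the $\theta_i$ independently from its entries and attach independent random signs.

The variance of $N^{-1/2}\|\theta\|_q^q$ is $O(N^{-1/2})$, and $E\|\theta\|_1=\|\theta^0\|_1$. Hence there are sets of prior probability tending to one from which every sequence is local with the same profile. It suffices to bound the average power.

Take $\theta^0$ weak, for example with $\lfloor\sqrt N\min(T^{1/2},N^{1/4})\rfloor$ equal nonzero entries. Let $p_1$ be the marginal density of $t_i$ with Gaussian errors. By Lemma 5.2(a),
$$
\sqrt N(\tilde p_1-\tilde p_{0,0})/\varphi\to\tau_2H_2/2\quad\text{in }L^2(\varphi).
$$

Under the null, give each asset the law $\nu_\kappa$ or its reflection, independently and with equal probabilities. Choose
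$$
\kappa_3^2=\frac{x_1T}{\sqrt N},\qquad\kappa_4=\frac{x_2T}{\sqrt N},\qquad\kappa_6=\frac{x_3T^2}{\sqrt N},
$$
with $x_1\ge0$ and $x_1,x_2,x_3$ bounded. Reflection removes the monomials that are odd in $\kappa_3$. Each of $\varepsilon^2\kappa_3^2$, $\varepsilon^2\kappa_4$ and $\varepsilon^4\kappa_6$ is $O(N^{-1/2})$. By Lemma 5.1(a), the resulting mixture satisfies
$$
\sqrt N(\tilde p_0-\tilde p_{0,0})/\varphi=x_1P[\kappa_3^2]+x_2P[\kappa_4]+x_3P[\kappa_6]+o(1).
$$

We choose $x$ using Lemma 5.2(c).

- If $N\ll T^2$, take $x=0$. Then $\|\Delta\|\to\tau_2/\sqrt2$.
- If $T^2\ll N\ll T^4$, take $x_3=0$. The polynomials $P[\kappa_3^2]$ and $P[\kappa_4]$ span the orthogonal complement of $H_*$ in ${\rm span}\{H_2,H_4,H_6\}$. Choose $x_1,x_2$ to give the projection of $\tau_2H_2/2$ onto that complement. Then $x_1=\tau_2D_1^2/\|D_1^2H_2+D_3^2H_6/72\|^2>0$. The remainder is $\Delta=\tau_2H_*/\|H_*\|^2+o(1)$, whose norm tends to $e\tau_2/\sqrt2$.
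- If $N\gg T^4$, take $x_1=\tau_2/(2D_1^2)$. Choose $x_3$ to cancel $H_6$, and then $x_2$ to cancel $H_4$. Then $\Delta\to0$.

In each case $\kappa\to0$, so $\kappa\in\mathcal K$ eventually. Lemma 5.5(b) gives the bound.

Reflection does not change the null law of $|t_i|$. A test based on the $|t_i|$ therefore has the same size when all assets have the single law $\nu_\kappa$. ∎

### 5.4 Proof of Theorem 2.3

Put $s=\sum_q\tau_qH_q/q!$, and let $\Pi$ be the projection onto the closure of $\mathcal G_j$. Then $\Pi s$ converges in $L^2(\varphi)$, with $\|\Pi s\|^2\to I_j$.

By Theorem 2.1, the test based on $g\in\mathcal G_j$ is valid and has noncentrality $\langle s,g\rangle/\|g\|+o(1)$. Truncating $\Pi s$ brings this arbitrarily close to $\sqrt{I_j}$.

For the upper bound, use the prior on $\theta$ from Section 5.3. Draw the error parameters independently from $\pi_0$, and independently of $\theta$. Odd powers of $\theta_i$ average to zero. Since $\|\theta^0\|_m^m\le C^m\sqrt N$ for $m\ge2$, Lemma 5.2(a) gives
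$$
\sqrt N(\tilde p_1-\tilde p_{\pi_0})/\varphi\to s\quad\text{in }L^2(\varphi).
$$

The function $s-\Pi s$ is a polynomial of degree at most $6j<6J$. Set $y_q=N^{-1/2}\langle s-\Pi s,H_q\rangle$ for $q\in\mathcal Q$. If $\ell(q)>j$, then $H_q\in\mathcal G_j$ and $y_q=0$. If $\ell(q)\le j$, then $y_q=O(N^{-1/2})=o(T^{-\ell(q)})$.

Lemma 5.6 therefore applies, and gives $\sqrt N\,w_y=s-\Pi s+O(1/T)$ in $L^2(\varphi)$. With $p_0=p_{\pi_y}$, we have $\Delta=\Pi s+o(1)$. Lemma 5.5(b) completes the proof. ∎

### 5.5 Proof of Theorem 2.4

**Part (i).** Choose $C_1$ so that $\max_i|Z_i|\le C_1\sqrt{(\log N)/2}$ with probability tending to one. The maximum component then has size tending to zero. Its power tends to one if $\|\theta\|_\infty>3C_1\sqrt{\log N}$.

Assume from now on that $\|\theta\|_\infty\le3C_1\sqrt{\log N}$. Choose $a\le a_0$ so that $e^{16a\theta_i^2}\le N^{1/8}$ on this range.

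*Variances.* Let $n_1=\#\{i:|\theta_i|>1\}$. For each function $g$ used in the test, Lemma 5.3 applies with $m_{it}=C(|b_t|+\varepsilon^2)(1+|\theta_i|)^2e^{8a\theta_i^2}$. Thus
$$
{\rm Var}\sum_ig(\tilde t_i)\le C(N+N^{1/4}n_1). \tag{5}
$$

For $g_\infty$, the function $G$ in (3) is $G_\infty(\theta)=\sum_{m>3J}a^m\theta^{2m}/m!$. Hence its null mean is $O(T^{-J})$. Together with Lemma 5.2(d) and Chebyshev's inequality, this shows that a large $C_0$ makes the size at most $\gamma/2$.

*Means.* Let $g=H_q$ with $q=6j+2$, or let $g=g_\infty$ with $q=6J+2$.

For $|\theta_i|\le1$, the term of order $l$ in (3) is $O(\varepsilon^l|\theta_i|^{(q-3l)_+})$. By Young's inequality, these terms and the remainder total at most $G(\theta_i)/2+CT^{-q/6}$ in absolute value. For $|\theta_i|>1$, we have $|G^{(d)}(\theta_i)|\le C(1+|\theta_i|)^dG(\theta_i)$, so they total $o\{G(\theta_i)\}$. For $k$-sparse $\theta$, it follows that
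$$
\sum_i\{EH_q(\tilde t_i)-\mu_v(H_q)\}\ge\tfrac12\|\theta\|_q^q-C(kT^{-q/6}+NT^{-j-1}), \tag{6}
$$
$$
\sum_iEg_\infty(\tilde t_i)\ge\tfrac12\sum_iG_\infty(\theta_i)-C\sqrt N. \tag{7}
$$

For $H_*$, the terms containing both $\varepsilon$ and $\theta_i$ are $O\{\varepsilon|\theta_i|(1+|\theta_i|)^C\}$. The same split of the range gives
$$
\sum_i\{EH_*(\tilde t_i)-\mu_v(H_*)\}\ge\tfrac34\|\theta\|_2^2-\omega\|\theta\|_6^6-C\Big(\frac kT+\frac N{T^2}\Big). \tag{8}
$$

*Power.* Suppose $\|\theta\|_2^2\ge L\rho_k^2$, with $L$ large. There are three cases.

1. Suppose $k\le\sqrt N$. Convexity of $G_\infty$ in $\theta^2$ gives
$$
\sum_iG_\infty(\theta_i)\ge kG_\infty(\|\theta\|_2/\sqrt k)\ge\tfrac k2(1+N/k^2)^{aL}\ge2^{aL-2}\sqrt N .
$$
Use (7).

2. Suppose $k>\sqrt N$ and $\rho_k^2=\rho_{k,j}^2\ge kT^{-1/3}$ for some $j\ge2$. For $q=6j+2$, Hölder's inequality gives
$$
\|\theta\|_q^q\ge k(\|\theta\|_2^2/k)^{3j+1}\ge\tfrac L2\big(\sqrt N+NT^{-j-1}+kT^{-q/6}\big).
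$$
Use (6).

3. In the remaining case, $\rho_{k,*}^2\le2\rho_k^2$. To check this when $\rho_k^2=\rho_{k,j}^2<kT^{-1/3}$, put $x=(\sqrt N+NT^{-j-1})/k$. Then $T^{-j-1}\le x\le T^{-j-1/3}$, and so
$$
\rho_{k,*}^2/k\le xT^{j-1}+T^{-1}\le2x^{1/(3j+1)}.
$$
If $\omega\|\theta\|_6^6\le\|\theta\|_2^2/4$, use (8). Otherwise, Jensen's inequality with weights $\theta_i^2/\|\theta\|_2^2$ gives $\|\theta\|_q^q\ge(4\omega)^{-(q-2)/4}\|\theta\|_2^2$ for $q=6J+2$. Then use (6) with $j=J$.

In each case, one of the sums has a mean $m\ge n_1/C$ that exceeds its threshold by a factor tending to infinity with $L$. On this scale, every threshold is at least $C_0\sqrt N$. By (5), the type II error is at most $C(N/m^2+N^{1/4}/m)+o(1)$. This is below $\gamma/2$ for large $L$ and $N$.

**Part (ii).** Let $u>0$ be a small constant.

For $k\le\sqrt N$ we use the classical argument. With Gaussian errors, the $t$-statistics are a randomized function of a $N(\theta,I_N)$ vector. Give $\theta$ a uniformly chosen support of size $k$ and entries $\delta$, where $\delta^2=u\log(1+N/k^2)$. Comparing the hypergeometric overlap with a binomial variable bounds the $\chi^2$ divergence by
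$$
\{1+(k/N)(e^{\delta^2}-1)\}^k-1\le e^u-1 .
$$
This proves the claim in this range.

Now let $k>\sqrt N$. Put $\vartheta=k/(2N)$ and $\delta^2=u\rho_k^2/k\le2u$. For a parameter $\kappa^*\in\mathcal K$ chosen below, let $\bar p_\delta$ be the even part of $p_{\delta,\kappa^*}$. It is the density obtained by reflecting the alpha and the error law together with probability $1/2$. We compare
$$
p_1=\vartheta\bar p_\delta+(1-\vartheta)p_{\pi_0}\qquad\text{with}\qquad p_0=\vartheta\bar p_0+(1-\vartheta)p_{\pi_y}.
$$
Under $p_1^{\otimes N}$, the number of nonzero alphas lies in $[k/4,k]$ with probability tending to one. On that event, $\theta\in\Theta(k,\sqrt u\,\rho_k/2)$.

The approximation (4) of $\vartheta(\bar p_\delta-\bar p_0)/\varphi$ is
$$
w=\vartheta\sum_{l<M,\ m\ge1,\ l+m\ {\rm even}}\varepsilon^l\delta^mP_{l,m}.
$$
We claim that $\kappa^*$ can be chosen so that
$$
|\langle w,H_q\rangle|\le C\sqrt u\,(T^{-\ell(q)}+N^{-1/2})\quad(q\in\mathcal Q),\qquad \|\Pi_>w\|\le C\sqrt{u/N}. \tag{9}
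$$

*Case 1: $k/T\le\sqrt N+N/T^2$.* Take $\kappa^*=0$. Then only even $l$ and $m$ occur. Thus
$$
\|w\|\le C\vartheta\delta^2\le Cu(N^{-1/2}+T^{-2}),
$$
which proves (9) at levels one and two.

For $2\le j\le J$, only terms with $3l+m\ge6j+2$ contribute to Hermite degrees above $6j$. Each such term satisfies $\varepsilon^l\delta^m\le\delta^2\max(\delta^6,\varepsilon^2)^j$. Their total norm is therefore at most
$$
C\vartheta(\delta^{6j+2}+\delta^2T^{-j})\le Cu(N^{-1/2}+T^{-j-1}),
$$
where we used $\rho_k\le\rho_{k,j}$. This proves the rest of (9).

*Case 2: $k/T>\sqrt N+N/T^2$.* Now $\delta\le\sqrt{2u}\,\varepsilon$. Take $\kappa^*=(\delta/(2D_1\varepsilon),0,0)$, which lies in $\mathcal K$ for small $u$.

Each term satisfies $\varepsilon^l\delta^m\le\sqrt{2u}\,\varepsilon^{l+m}$. A term that contributes to $H_q$ has $l+m$ even and at least $q/3$. Hence $\varepsilon^{l+m}\le T^{-\lceil q/6\rceil}$. This proves (9) except at the index $*$.

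By Lemma 5.2(c), the terms with $l+m=2$ contribute
$$
\vartheta(\delta^2-2D_1\kappa_3^*\varepsilon\delta)=0
$$
to $\langle w,H_*\rangle$. The other terms contribute $O(\sqrt u\,T^{-2})$. So (9) holds at $*$ as well.

Finally, set $y_q=\langle w,H_q\rangle/(1-\vartheta)$ if $T^{-\ell(q)}\ge N^{-1/2}$, and $y_q=0$ otherwise. By (9), Lemma 5.6 applies for small $u$. The function $\Delta=\sqrt N\{w-(1-\vartheta)w_y\}$ is even and orthogonal to constants. It satisfies
$$
|\langle\Delta,H_q\rangle|\le C\sqrt u\quad(q\in\mathcal Q),\qquad \|\Pi_>\Delta\|\le C\sqrt u+C/T .
$$
Since $H_2=H_*+\omega H_6$, we obtain $\|\Delta\|\le C\sqrt u+o(1)$. By Lemma 5.5(a), every combination test has risk at least $1-C\sqrt u-o(1)$. Taking $u$ small completes the proof. ∎
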